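\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\df}{\triangleq}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Storage Rate for Testing Exponentially Many\\ Random Hypotheses with Rejection Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the memory needed for multiple hypothesis testing (HT) with a rejection option in content identification. The hypotheses are about $2^{NR}$ items of length $N$, $R>0$, drawn independently from a discrete memoryless source (DMS), or from an arbitrarily varying source (AVS) under one common state vector. A query is either an item passed through a known discrete memoryless channel or is unrelated to the items. The items may be compressed jointly in any manner, with a free random key. Related queries must be classified with vanishing error, and unrelated ones rejected with reliability $E\ge0$. For $R+E$ below the identification capacity we give the least storage rate in single-letter form. A detector that only accepts or rejects turns out to need as much memory as one that names the item, less the cost of the order of the items. The converse rests on a general result about typical sets. If the random subvectors of a random vector satisfy equipartition, then it has a typical set of nearly minimal size that can be described in $2^{\DTC+o(N)}$ bits, where $\DTC$ is its dual total correlation. For a DMS we also show that reliable discrimination among a fixed number $L$ of equal classes takes exactly the fraction $1-1/L$ of the storage rate needed for reliable rejection.
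\end{abstract}

\section{Introduction}

A content identification system holds a large collection of items and receives queries that may be distorted copies of them. It has to recognize the copies and decline everything else. This application led Grigoryan, Harutyunyan, Voloshynovskiy and Koval \cite{GHVK} to study the reliabilities of multiple HT with rejection for AVS's. They considered a fixed number of hypotheses, remarked that discrimination is easier than rejection, and proposed corrupted samples for further study. In the application the samples are indeed corrupted, and the hypotheses are so numerous that the detector cannot keep them in full. We ask how much it has to remember about them in order to reject.

The identification capacity is due to Willems et al.\ \cite{WKGL}. When each item is compressed \emph{separately}, the storage needed for identification was found by Tuncel \cite{T09} (see also Westover and O'Sullivan \cite{WO}, and \cite{VOSB} for AVS's). The best reliability of rejection under separate compression was found by Vu, Oechtering and Skoglund \cite{VOS}, which is the work closest to ours. However, a detector that only accepts or rejects has no reason to keep the items apart. It may merge them into one structure, as do Bloom filters \cite{Bloom}, their distance-sensitive versions \cite{KM}, and group membership verification schemes \cite{GFARV}. Without noise the optimal size of such a structure is known \cite{CFGMW}, \cite{GL}, and its cost per item does not grow with the collection. Goswami et al.\ \cite{GPSS} give bounds, up to constant factors, for worst-case Hamming noise without false negatives. Lower bounds on memorization in related learning problems appear in \cite{BBFST}, \cite{FKL}. For memoryless noise, the theorem of Ahlswede and Csisz\'ar \cite{AC} can be applied to a single item, but the resulting bound ignores the size of the collection and vanishes with the reliability.

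We solve the problem for arbitrary \emph{joint} compression of $M\approx2^{NR}$ independent random items, $R>0$. The alphabets are finite, the channel is memoryless, and the items share one state vector. Let the items form about $2^{N\Lambda}$ equal classes, and let $R+E$ be below capacity. Then finding the class with vanishing error, and rejecting with reliability $E$, takes exactly
\[
\Lambda+E+\max_{s}\ \min_{U:\ I(U;Y)\ge R+E} I(U;X|Y)
\]
bits per symbol of the collection (Theorem~\ref{main}). Here $X$ is a source letter in state $s$, $Y$ is its noisy copy, and $U-X-Y$ is a Markov chain. The new part is the converse for $\Lambda<R$, and in particular for a single class, where the decision is one bit and Fano's inequality does not bring $R$ into the bound.

Our tool is a bound on the description length of typical sets by the dual total correlation of Han \cite{Han}, valid under an equipartition assumption (Theorem~\ref{cont}). The nearest earlier results are those of Austin \cite{Austin}, who showed that a distribution with $\DTC=o(N)$ is a mixture of nearly product distributions in the transportation sense. We need $\DTC$ of order $N$, and the coefficient $1$ in front of it. Several standard ideas enter the proofs. These are Wyner's covering argument \cite{Wyner}, the passage from a Sobolev inequality to a heat kernel bound \cite{Var}, the counting of large eigenvalues by a trace as in \cite{ABS}, and the Wyner--Ziv converse \cite{WZ}. The direct part combines rejection sampling \cite{HJMR} with an unordered list of fingerprints \cite{CFGMW}.

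\section{Models of Source and HT}

The alphabets $\cX$, $\cY$ and the state set $\cS$ are finite, logarithms are to base $2$, and $[N]\df\{1,\dots,N\}$. The AVS is a family $\{G_s,\ s\in\cS\}$ of distinct probability distributions (PD) on $\cX$. Under an unknown state vector ${\bf s}\in\cS^N$, the same for all items, it produces independent items ${\bf X}_1,\dots,{\bf X}_M$, each with PD $\prod_nG_{s_n}$. The indices are divided into $L$ classes of equal size, and $\ell(m)\in[L]$ is the class of $m$. We fix sequences $M=M_N$ and $L=L_N$ with
\[
N^{-1}\log M\to R>0,\qquad N^{-1}\log L\to\Lambda .
\]
Let $W$ be a channel from $\cX$ to $\cY$. The hypotheses about a query ${\bf Y}\in\cY^N$ are
\[
H_m:\ {\bf Y}\sim W^N(\cdot|{\bf X}_m),\quad m\in[M],\qquad H_0:\ {\bf Y}\text{ is unrelated to the items}.
\]

A scheme may use a random key, independent of the items and the noise, whose storage is not charged. The encoder maps the items and the key to $b$ bits. Let $T$ be the pair formed by these bits and the key. The detector outputs $\varphi(T,{\bf Y})\in\{0,1,\dots,L\}$, where $0$ means rejection. Thus $L=M$ is identification with rejection, and for $L=1$ the detector only accepts or rejects. The two error probabilities are
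\[
\alpha\df\max_{\bf s}\frac1M\sum_{m=1}^M\Pr\{\varphi(T,{\bf Y})\ne\ell(m)\,|\,H_m\},\qquad
\beta\df\max_{\bf s}\max_{{\bf y}\in\cY^N}\Pr\{\varphi(T,{\bf y})\ne0\},
\]
where the probabilities include the randomness of the items and the key.

\smallskip
\noindent{\bf Definition 1.} A storage rate $c$ and a reliability $E\ge0$ form an \emph{achievable} pair if some sequence of schemes has $\alpha\to0$, $\beta\to0$ and
\[
\limsup\frac{b}{MN}\le c,\qquad \liminf-\frac1N\log\beta\ge E .
\]

\section{Basic Properties}

For a PD $P$ on $\cX$ and a channel $V$, let $PV$ be the output PD and $I(P,V)$ the mutual information. With $(X,Y)\sim P(x)V(y|x)$ put
\begin{equation}\label{Phi}
\Phi_{P,V}(\rho)\df\min\{I(U;X|Y):\ U-X-Y,\ I(U;Y)\ge\rho\},
\end{equation}
which is $+\infty$ for $\rho>I(P,V)$. By the support lemma \cite{CK}, $U$ needs at most $|\cX|+1$ values, so $\Phi$ is jointly lower semicontinuous in $(P,V,\rho)$. It is nondecreasing in $\rho$ and convex by time sharing, hence continuous on $(0,I(P,V))$. Erasing $U$ at random scales both informations equally. So for $0\le\rho\le I(P,V)$ some minimizer has
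\begin{equation}\label{tight}
I(U;Y)=\rho,\qquad I(U;X)=\rho+\Phi_{P,V}(\rho).
\end{equation}

For a finite set $\cC$ of words, let $K(\cC)$ be the length of a shortest binary program that lists $\cC$ and halts on a fixed universal machine. We use two facts. Fewer than $2^{u+1}$ sets have $K\le u$. A set computed by a fixed algorithm from descriptions of total length $u$ has $K=O(u)$.

In this section and the next, $\cY$ is any alphabet of size $q\ge2$. For ${\bf Y}\sim\nu$ on $\cY^N$ and $J\subset[N]$, we write $Y_J$ for the subvector and $Y_{\sim i}$ for $Y_{[N]\setminus\{i\}}$. Marginal and conditional probabilities are also denoted by $\nu$. The dual total correlation is
\[
\DTC({\bf Y})\df H({\bf Y})-\sum_{i=1}^NH(Y_i|Y_{\sim i}).
\]
The random set $J(\lambda)$ contains each index with probability $\lambda$, independently of everything else.

\begin{lemma}\label{var}
Let ${\bf Y}\sim\nu$ be the output of a memoryless channel with an arbitrary random input ${\bf X}$, and let $\xi\df-\log\nu(Y_{J(\lambda)})$. Then $\Ex(\xi-\Ex[\xi|{\bf X}])^2\le2qN$.
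\end{lemma}

\begin{IEEEproof}
Write $J=J(\lambda)$. Given ${\bf X}$, the pairs $(Y_i,1\{i\in J\})$ are independent, and $\xi^{(i)}\df-\log\nu(Y_{J\setminus\{i\}})$ does not depend on the $i$th pair. By the Efron--Stein inequality \cite{BLM}, the left side is at most
\[
\sum_i\Ex(\xi-\xi^{(i)})^2\le\sum_i\Ex\log^2\nu(Y_i|Y_{J\setminus\{i\}}).
\]
Each term is at most $2q$, since $u\log^2u\le2$ on $[0,1]$.
\end{IEEEproof}

Next let $\cA\subset\cY^n$, $w\in[1,q]$ and $\tau\in(0,1)$. Let $\Omega\subset[n]$ contain each index independently with probability $\tau$. The words of $\cA$ that agree outside $\Omega$ form a \emph{fibre}. A fibre is \emph{thick} if it has at least $w^{|\Omega|}$ elements. Let $\Pi_\Omega$ be the orthogonal projection of $\ell_2(\cA)$ that averages a function over each thick fibre and sets it to zero elsewhere. Define
\[
\Gamma\df\Ex\,\Pi_\Omega,\qquad \|f\|_{\cA}\df\Ex\sum_{\cF\text{ thick}}\Big|\sum_{y\in\cF}f(y)\Big| .
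\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{semi}
\|f\|_{\cA}^2\le|\cA|\,\langle f,\Gamma f\rangle .
\end{equation}

\begin{lemma}\label{trace}
For every $\gamma>0$ there is $t_0=t_0(q,\gamma)\ge1$ such that, for all $n,\cA,w,\tau$ and $t\df\lceil t_0/\tau\rceil$,
\[
\operatorname{Tr}\Gamma^{2t}\le|\cA|\,w^{-n}2^{\gamma n}.
\]
\end{lemma}

\begin{IEEEproof}
All norms refer to counting measure. Take a small $\theta\in(0,1)$ and put $p\df2/(1+\theta)$, $r\df2/(1+\theta\tau)$. On a thick fibre, H\"older's inequality gives
\[
|\cF|^{-1}\Big|\sum_{\cF}f\Big|^2\le|\cF|^{-\theta}\|f1_{\cF}\|_p^2\le w^{-\theta|\Omega|}\|f1_{\cF}\|_p^2 .
\]
Extend $f$ by zero to $\cY^n$, and let $v$ range over the words on $[n]\setminus\Omega$. Then
\[
\langle f,\Gamma f\rangle\le\Psi_n(f)\df\Ex\Big[w^{-\theta|\Omega|}\sum_v\|f(v,\cdot)\|_p^2\Big].
\]
We claim that, for a suitable $\theta=\theta(q,\gamma)$,
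\begin{equation}\label{sob}
\Psi_n(f)\le\kappa^{\theta\tau}\|f\|_r^2,\qquad \kappa\df(2^{\gamma/2}/w)^n .
\end{equation}

Let $n=1$ and $\|f\|_2=1$. Let $H$ be the Shannon entropy of the PD $|f|^2$ and $H'$ its R\'enyi entropy of order $p/2$, both in nats. Then $\|f\|_p^2=e^{\theta H'}$ and $\|f\|_r^2\ge e^{\theta\tau H}$. Put $x\df\theta(H'-\ln w)$, so that $|x|\le\theta\ln q\le1$ for small $\theta$. We have $\Psi_1(f)=1+\tau(e^x-1)\le e^{\tau(x+x^2)}$, whence
\[
\ln\big(\Psi_1(f)/\|f\|_r^2\big)\le\theta\tau\,(H'-H+\theta\ln^2q-\ln w).
\]
As $\theta\downarrow0$, $H'\downarrow H$ uniformly on the simplex, by Dini's theorem. This proves (\ref{sob}) for $n=1$.

For general $n$, let $f_y$ be the restriction of $f$ to first letter $y$, and put $g(y)\df\Psi_{n-1}(f_y)^{1/2}$. Separate the cases $1\notin\Omega$ and $1\in\Omega$, and apply Minkowski's inequality with exponent $2/p\ge1$ in the second. This yields
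\[
\Psi_n(f)\le(1-\tau)\|g\|_2^2+\tau w^{-\theta}\|g\|_p^2=\Psi_1(g),
\]
and (\ref{sob}) follows by induction.

Let $r'$ be conjugate to $r$, and put $\sigma\df r/r'=(1-\theta\tau)/(1+\theta\tau)\le e^{-\theta\tau}$. Since $\Gamma$ is positive semidefinite, (\ref{sob}) implies $\|\Gamma\|_{r\to r'}\le\kappa^{\theta\tau}=\kappa^{(1-\sigma)/r}$. Also $\|\Gamma\|_{\infty\to\infty}\le1$. By the Riesz--Thorin theorem, $\|\Gamma\|_{u\to u/\sigma}\le\kappa^{(1-\sigma)/u}$ for all $u\ge r$. Apply this with $u=2,2/\sigma,\dots,2/\sigma^{t-1}$ to get
\[
\max_y\Gamma^{2t}(y,y)=\|\Gamma^t\|_{2\to\infty}^2\le\|\Gamma^t\|_{2\to2/\sigma^t}^2\le\kappa^{1-\sigma^t}\le\kappa\,q^{n\sigma^t}.
\]
It remains to choose $t_0$ with $e^{-\theta t_0}\log q\le\gamma/2$ and sum over $y\in\cA$.
\end{IEEEproof}

\section{Descriptions of Typical Sets}

\noindent{\bf Definition 2.} A sequence of random vectors ${\bf Y}\sim\nu$ on $\cY^N$, with $N$ in an infinite set, is \emph{regular} if for every rational $\lambda\in[0,1]$ the variable $-N^{-1}\log\nu(Y_{J(\lambda)})$ converges in probability to a constant $h(\lambda)$.

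\smallskip
Listing a typical set takes about $2^{H({\bf Y})}$ bits. The next theorem replaces the entropy in this exponent by the dual total correlation. The PD $\nu$ itself need not have a short description.

\begin{theorem}\label{cont}
If ${\bf Y}$ is regular, then for every $\gamma>0$ there are sets $\cC\subset\cY^N$ with $\nu(\cC)\to1$ and, for large $N$,
\[
\log|\cC|\le H({\bf Y})+\gamma N,\qquad \log K(\cC)\le\DTC({\bf Y})+\gamma N .
\]
\end{theorem}

\begin{IEEEproof}
The variables in Definition 2 are uniformly integrable, since $\Pr\{-\log\nu(Y_J)>N\log q+u\}\le2^{-u}$. Hence $N^{-1}H(Y_{J(\lambda)}|J(\lambda))\to h(\lambda)$. The derivative of this entropy in $\lambda$ is $\sum_iH(Y_i|Y_{J(\lambda)\setminus\{i\}},J(\lambda))$. It is nonincreasing and lies between $H({\bf Y})-\DTC({\bf Y})$ and $N\log q$. So $h$ extends to a continuous concave function with $h(0)=0$. Its left derivative $a$ at $1$ lies in $[0,\log q]$ and satisfies
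\[
h(1)-a\le\liminf N^{-1}\DTC({\bf Y}).
\]
It therefore suffices, for $\gamma<1$, to obtain $\log|\cC|\le N(h(1)+\gamma)$ and $\log K(\cC)\le N(h(1)-a+5\gamma)$.

\emph{Parameters.} Take $t_0$ from Lemma~\ref{trace} and a rational $0<\varepsilon\le\gamma/(64t_0)$. Take a rational $\tau\in(0,1)$ such that all slopes of $h$ on $[1-\tau,1]$ are at most $a+\varepsilon$. Put $\eta\df2\varepsilon\tau$ and $t\df\lceil t_0/\tau\rceil$, so that
\begin{equation}\label{par}
16t\eta\le\gamma,\qquad \eta\le\gamma/32 .
\end{equation}
Take an integer $k$ such that $\delta\df1/k$ satisfies $\delta\log q\le\eta/2$, and put $\zeta\df\eta/(2k+2)$. Take a rational $w\ge1$ with $a-\gamma<\log w<a$, or $w=1$ if $a=0$.

Assign the indices independently and uniformly to blocks $B_1,\dots,B_k$. Put $F_j\df B_1\cup\dots\cup B_j$ and $Z_j\df Y_{[N]\setminus F_j}$. Let $\Omega_j$ contain each index of $F_j$ independently with probability $\tau$. The complements of $B_j$, $F_j$, $\Omega_j$ and $\Omega_j\setminus B_i$ are each distributed as some $J(\lambda)$ with $\lambda$ rational. By Markov's inequality we can fix partitions with $|B_j|=\delta N+o(N)$ for which the limits of Definition 2 still hold for these finitely many sets. The partition takes $O(N)$ bits to describe. Define
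\[
b_j\df h(1)-h(1-j\delta),\qquad r_j\df b_j-j\delta a .
\]
By concavity, $0=r_0\le r_1\le\dots\le r_k=h(1)-a$.

We prove by induction on $j$ that there are sets $\cC_j(z)\subset\cY^{F_j}$ with $\Pr\{Y_{F_j}\in\cC_j(Z_j)\}\to1$ and, for large $N$ and all $z$,
\begin{equation}\label{ind}
\log|\cC_j(z)|\le N(b_j+\eta),\qquad \log K(\cC_j(z))\le N(r_j+4\gamma+2j\zeta).
\end{equation}
For $j=0$ take the set consisting of the empty word. The case $j=k$ proves the theorem. In the inductive step we first build a set whose size has slack $2\eta$, and then reduce the slack to $\eta$. Write $F,B,Z,\Omega$ for $F_j,B_j,Z_j,\Omega_j$, and note that $Z_{j-1}=(Y_B,Z)$. Values $z$ of probability zero receive the empty set.

\emph{Step 1: covering.} In probability,
\[
\frac1N\log\frac{\nu(Y_B|Y_{F_{j-1}},Z)}{\nu(Y_B|Z)}\to b_j-b_{j-1}-b_1\le r_j-r_{j-1}.
\]
Call $u\in\cY^B$ good for $(y,z)$ if $y\in\cC_{j-1}(u,z)$ and $\nu(u|y,z)\le2^{N(r_j-r_{j-1}+\zeta/2)}\nu(u|z)$. With probability tending to one, $Y_B$ is good for $(Y_{F_{j-1}},Z)$. So, outside a set of pairs $(y,z)$ of vanishing probability, the good words have $\nu(\cdot|y,z)$-mass at least $1/2$. Their $\nu(\cdot|z)$-mass is then at least $2^{-N(r_j-r_{j-1}+\zeta/2)-1}$.

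For each $z$ draw $\lceil2^{N(r_j-r_{j-1}+\zeta)}\rceil$ independent words $u_l$ from $\nu(\cdot|z)$, and let
\[
\cA(z)\df\Big(\bigcup_l\cC_{j-1}(u_l,z)\Big)\times\cY^B .
\]
A good word is drawn with probability tending to one, so some realization has $\Pr\{Y_F\in\cA(Z)\}\to1$. Since $r_j-r_{j-1}\le b_j-b_{j-1}$ and $\zeta+\delta\log q\le3\eta/4$, for large $N$
\begin{equation}\label{Asize}
\log|\cA(z)|\le N(b_j+2\eta),\qquad \log K(\cA(z))\le N(r_j+4\gamma+(2j-1)\zeta)+O(1).
\end{equation}

\emph{Step 2: the relevant fibres are thick.} Put $x\df j\delta\tau$. In probability, $|\Omega|/N\to x$ and
\[
-N^{-1}\log\nu(Y_\Omega|Y_{F\setminus\Omega},Z)\to h(1)-h(1-x)\ge ax .
\]
If $a>0$, then $\log w<a$. A fibre that is not thick has at most $2^{Nx\log w+o(N)}$ words, so those of its words with conditional probability at most $2^{-Nax+o(N)}$ carry vanishing mass. If $a=0$, every fibre is thick. In both cases $Y_F$ lies in a thick fibre of $\cA(Z)$ with probability tending to one.

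\emph{Step 3: a small net.} Fix $z$ and write $\cA=\cA(z)$, which we may assume nonempty. Let $\mathcal N$ be the finite set of functions $f:\cA\to[0,1]$ whose values are multiples of $q^{-2N}$ and which satisfy
\begin{equation}\label{ball}
|\cA|\,\|f\|_2^2\le2^{3\eta N}.
\end{equation}
Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $2^{-8\eta N}$. Its rank $d$ is at most $2^{16t\eta N}\operatorname{Tr}\Gamma^{2t}$. Lemma~\ref{trace}, (\ref{par}) and (\ref{Asize}) give
\[
d\le2^{N(r_j+3\gamma+2\eta+o(1))}.
\]
By (\ref{semi}), every $f\in\mathcal N$ has $\|f-\Pi f\|_{\cA}\le2^{-5\eta N/2}$. In the range of $\Pi$, the ball (\ref{ball}) is covered by $2^{O(Nd)}$ balls whose radius is smaller by the factor $2^{-4\eta N}$. Each of these has $\|\cdot\|_{\cA}$-radius at most $2^{-5\eta N/2}$. Hence, for large $N$, the set $\mathcal N$ contains a $2^{-2\eta N}$-net for $\|\cdot\|_{\cA}$ with $2^{O(Nd)}$ elements.

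The parameters are rational, so the lexicographically first net of least size can be found from $\cA$ by exhaustive search. Once $\cA$ is described, an element of that net costs $O(N(d+1))$ bits.

\emph{Step 4: approximate marginals.} For $i\le j$, $u\in\cY^{B_i}$ and $y\in\cA$ put
\[
f_{i,u}(y)\df\nu(y|z)\,1\{\nu(y|z)\le2^{-N(b_j-\eta)},\ y_{B_i}=u\}.
\]
For large $N$ there are at most $2^{\eta N}$ such functions, and each satisfies (\ref{ball}). Round $f_{i,u}$ down to an element of $\mathcal N$, and let $\hat f_{i,u}$ be a nearest element of the net. Then
\begin{equation}\label{apx}
\sum_{i,u}\|f_{i,u}-\hat f_{i,u}\|_{\cA}\le2^{\eta N}(2^{-2\eta N}+q^{-N})\to0 .
\end{equation}
All the $\hat f_{i,u}$ together cost at most $2^{N(r_j+4\gamma)}$ bits.

Given $z$ and $\Omega$, let $m_i(v,u)$ be the conditional PD of $(Y_{F\setminus\Omega},Y_{B_i})$. Let $\hat m_i(v,u)$ be the sum of $\hat f_{i,u}$ over the fibre above $v$ if that fibre is thick, and $0$ otherwise. The restriction to $\cA$ and the truncation in $f_{i,u}$ lose vanishing probability, since $-N^{-1}\log\nu(Y_F|Z)\to b_j$. Together with Step 2 and (\ref{apx}), this shows that
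\begin{equation}\label{marg}
\Ex\|m_i-\hat m_i\|_1\to0,\qquad i\le j,
\end{equation}
where the mean is over $Z$ and $\Omega$.

\emph{Step 5: reducing the slack.} In probability,
\begin{align*}
-N^{-1}\log\nu(Y_{F\setminus\Omega}|Z)&\to h(1-x)-h(1-j\delta)\le b_j-ax,\\
-N^{-1}\log\nu(Y_{B_i}|Y_{F\setminus\Omega},Z)&\to h(1-x+\delta\tau)-h(1-x)\le(a+\varepsilon)\delta\tau .
\end{align*}
So, given $(z,\Omega)$, there are a list of $\lfloor2^{N(b_j-ax+\zeta)}\rfloor$ words $v$ and, for each $v$ and $i\le j$, a list of $\lfloor2^{N((a+\varepsilon)\delta\tau+\zeta)}\rfloor$ words $u$, such that the true subvectors are listed with overall probability tending to one. (If fewer words exist, the list contains all of them.)

Choose instead the lists of these sizes that have the largest mass under the $\hat m_i$, using the marginal of $\hat m_1$ for $v$. Each of the $j+1$ replacements loses probability at most $2\max_i\|m_i-\hat m_i\|_1$, which vanishes on average by (\ref{marg}). Let $\cC_j(z)$ consist of the $y\in\cY^F$ for which $v=y_{F\setminus\Omega}$ is listed and every $y_{B_i}$ is in the corresponding list for $v$. For each $z$ fix the best $\Omega$. Then $\Pr\{Y_F\in\cC_j(Z)\}\to1$ and
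\[
N^{-1}\log|\cC_j(z)|\le b_j+\varepsilon x+(k+1)\zeta\le b_j+\eta .
\]
The set $\cC_j(z)$ is computed from $\cA(z)$, the $\hat f_{i,u}$, and $O(N)$ further bits for $\Omega$, the list sizes and the parameters. With (\ref{Asize}) this gives (\ref{ind}).
\end{IEEEproof}

\section{Region of Achievable Rates and Reliabilities}

Put $I^*\df\min_sI(G_s,W)$. We can now state the main result.

\begin{theorem}\label{main}
Let $R>0$ and $E\ge0$. If $R+E<I^*$, then $(c,E)$ is achievable if and only if
\begin{equation}\label{region}
c\ge\Lambda+E+\max_{s\in\cS}\Phi_{G_s,W}(R+E).
\end{equation}
If $R+E>I^*$, no pair $(c,E)$ is achievable.
\end{theorem}

\begin{IEEEproof}[Proof of the direct part]
The encoder estimates each $s_n$ from the $n$th letters of the $M$ items and stores the estimates in $O(N)$ bits. Some estimate is wrong with probability doubly exponentially small in $N$, so we may assume that ${\bf s}$ is known.

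Fix $\gamma>0$ with $\rho\df R+E+2\gamma<I^*$, and put $A\df\rho+\max_s\Phi_{G_s,W}(\rho)+\gamma$. For each $s$ take a PD of $(U,X,Y)$ satisfying (\ref{tight}), and let ${\sf P}$ be the product of these PD's along ${\bf s}$. Write
\[
g({\bf u},{\bf x})\df\frac{{\sf P}({\bf u}|{\bf x})}{{\sf P}({\bf u})},\qquad
g'({\bf u},{\bf y})\df\frac{{\sf P}({\bf u}|{\bf y})}{{\sf P}({\bf u})},\qquad
p({\bf x})\df{\sf P}\{g({\bf U},{\bf x})\le2^{NA}\,|\,{\bf x}\},
\]
with $g'=0$ if ${\sf P}({\bf y})=0$. For every ${\bf s}$ the key contains $\lceil2^{N(A+\gamma)}\rceil$ words ${\bf U}_j\sim{\sf P}({\bf u})$ and numbers $\xi_j$ uniform on $[0,1]$, all independent. An item ${\bf x}$ with $p({\bf x})\ge1/2$ is represented by the first $j$ such that
\[
2^{NA}\xi_j\le g({\bf U}_j,{\bf x})\le2^{NA}.
\]
Items without a representative are dropped. Each $j$ qualifies with probability $2^{-NA}p({\bf x})$, and $\Ex\,p({\bf X}_m)\to1$ uniformly in ${\bf s}$ by Chebyshev's inequality. So an item is dropped with vanishing probability. Moreover, ${\bf x}$ is represented by the word ${\bf u}$ with probability at most $2{\sf P}({\bf u}|{\bf x})$.

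The encoder stores the multiset of pairs (representative, class). There are $v=L\lceil2^{N(A+\gamma)}\rceil\ge M$ possible pairs, and at most $\binom{v+M}{M}\le(2ev/M)^M$ multisets. The storage rate is thus at most $\Lambda+E+\max_s\Phi_{G_s,W}(\rho)+4\gamma+o(1)$.

The detector outputs the class of the first stored pair whose word passes the test $g'({\bf u},{\bf y})\ge2^{N(\rho-\gamma)}$, and rejects if there is none. For every fixed ${\bf y}$, Markov's inequality and the union bound show that some word passes with probability at most $2M2^{-N(R+E+\gamma)}$. This bounds $\beta$. Under $H_m$ it also bounds the probability that the word of another item passes, since the query is independent of the key and the other items. The word of item $m$ passes with probability tending to one, again by Chebyshev's inequality. Finally let $\gamma\to0$ slowly and use the continuity of $\Phi$.
\end{IEEEproof}

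For the converse we fix a state $s$, take the constant state vector, and write $P\df G_s$. After deleting unused letters, $P$ and $PW$ are positive. For a measure $\mu$ on $\cX^N$, let $\mu V$ be its image under the channel $V^N$. Call $\mu$ \emph{$(c,V)$-admissible} if its mass is at most $1$ and
\begin{enumerate}
\item[(i)] it is supported on vectors whose type is within $N^{-1/3}$ of $P$;
\item[(ii)] $\mu\le2^{Nc}P^N$;
\item[(iii)] $\mu V(\cC)\le(PV)^N(\cC)+1/N$ whenever $K(\cC)\le M/N^5$.
\end{enumerate}
These measures will be parts of the posterior PD of a random item given $T$. Condition (ii) says that little is remembered about the item. Condition (iii) will hold because $M$ random items cannot favor any set with a short description.

\begin{lemma}\label{expo}
Let $V$ be a channel with finite output alphabet, $\epsilon>0$, and $c<\epsilon+\Phi_{P,V}(R+\epsilon)$. Then $\mu V(\cA)\to0$, uniformly over $(c,V)$-admissible $\mu$ and sets $\cA$ with $(PV)^N(\cA)\le2^{-N\epsilon}$.
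\end{lemma}

\begin{IEEEproof}
Suppose that $\mu V(\cA)\ge p>0$ along a subsequence. Let ${\bf X}$ have the PD obtained by normalizing $\mu$, let ${\bf Y}\sim\nu$ be the output, and put $Q\df(PV)^N$.

We first extract a regular part. Enumerate the rationals of $[0,1]$ as $\lambda_1=1,\lambda_2,\dots$, and put $\xi_i\df-\log\nu(Y_{J(\lambda_i)})$ and $\bar\xi_i\df\Ex[\xi_i|{\bf X}]$. The words of $\cA$ with $\nu<2^{N\epsilon-\sqrt N}Q$ have $\nu$-mass at most $2^{-\sqrt N}$. By (i), $-N^{-1}\log Q({\bf Y})\to H(PV)$ in probability, uniformly over the inputs. With Lemma~\ref{var} it follows that
\[
\bar\xi_1\le N(H(PV)-\epsilon)+o(N)
\]
with probability at least $p-o(1)$. Let $k\to\infty$ so slowly that $(k^3+1)^k\le N^{1/4}$. Since $\Ex\,\xi_i=O(N)$, we have $\bar\xi_i\le k^2N$ for all $i\le k$ with probability $1-O(1/k)$. Sort the inputs satisfying all these inequalities by the integers $\lfloor k\bar\xi_i/N\rfloor$, $i\le k$. For large $N$, one cell has probability at least $N^{-1/2}$.

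Let $({\bf X}',{\bf Y}')$ be the pair conditioned on that cell. The channel is still $V^N$, and the output PD satisfies $\nu'\le\sqrt N\nu$. After conditioning, $\xi_i-\bar\xi_i$ has second moment $O(N^{3/2})$ by Lemma~\ref{var}, and $\bar\xi_i$ varies by at most $N/k$ for $i\le k$. Also $1/N\le\nu'(Y'_J)/\nu(Y'_J)\le\sqrt N$ with probability at least $1-1/N$, for every $J$. So each $-N^{-1}\log\nu'(Y'_{J(\lambda_i)})$ concentrates around a bounded deterministic sequence. Along a diagonal subsequence ${\bf Y}'$ is regular, with
\[
h(1)=H(PV)-\epsilon',\qquad \epsilon'\ge\epsilon .
\]

Apply Theorem~\ref{cont} to ${\bf Y}'$ with $\gamma<\epsilon/2$. From the resulting set remove the type classes on which $Q({\bf y})>2^{-N(H(PV)-\gamma)}$. They can be specified by polynomially many bits. The remaining set $\cC$ satisfies
\[
Q(\cC)\le2^{-N(\epsilon-2\gamma-o(1))},\qquad \mu V(\cC)\ge pN^{-1/2}(1-o(1)).
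\]
By (iii), $K(\cC)>M/N^5$ for large $N$. Since $R>0$ and $\gamma$ is arbitrary,
\begin{equation}\label{dtc}
\DTC({\bf Y}')\ge NR-o(N).
\end{equation}

Let $\iota$ be uniform on $[N]$ and $U\df(\iota,Y'_{\sim\iota})$. Then $U-X'_\iota-Y'_\iota$ is a Markov chain with channel $V$, and the PD of $X'_\iota$ tends to $P$. By (\ref{dtc}),
\[
I(U;Y'_\iota)=H(Y'_\iota)-\frac{H({\bf Y}')-\DTC({\bf Y}')}{N}\ge R+\epsilon'-o(1).
\]
The PD of ${\bf X}'$ is at most $\sqrt N\mu/p$, so (i) and (ii) give $H({\bf X}')\ge N(H(P)-c)-o(N)$. Therefore
\begin{align*}
H(X'_\iota|U,Y'_\iota)&\ge N^{-1}H({\bf X}'|{\bf Y}')=N^{-1}\big[H({\bf X}')+H({\bf Y}'|{\bf X}')-H({\bf Y}')\big]\\
&\ge H(P)+H(V|P)-H(PV)-c+\epsilon'-o(1).
\end{align*}
The first three terms are the limit of $H(X'_\iota|Y'_\iota)$. Thus $I(U;X'_\iota|Y'_\iota)\le c-\epsilon'+o(1)$. Lower semicontinuity yields $\Phi_{P,V}(R+\epsilon)\le c-\epsilon$, a contradiction.
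\end{IEEEproof}

The case $E=0$ needs a finer statement. Let $W_\tau$ be the channel that outputs $Y$ and, independently with probability $\tau$, also reveals $X$.

\begin{lemma}\label{tv}
If $0\le c<\Phi_{P,W}(R)$, there is $\tau>0$ such that $\mu W(\cA)\le(PW)^N(\cA)+o(1)$, uniformly over all sets $\cA$ and all $\mu$ that are both $(c,W)$- and $(c,W_\tau)$-admissible.
\end{lemma}

\begin{IEEEproof}
By lower semicontinuity choose $\tau>0$ with $c<\Phi_{P,W_\tau}(R)$. It suffices to treat a sequence of measures $\mu$ whose masses stay away from zero. Let ${\bf X}$ have the normalized PD $\bar\mu$, let ${\bf Y}$ be its output under $W^N$, and put $Q\df(PW)^N$.

The log-likelihood ratio of $\bar\mu W_\tau$ to $(PW_\tau)^N$ is at most $Nc+O(1)$. For each $\epsilon>0$, the set where it exceeds $N\epsilon$ has $(PW_\tau)^N$-measure at most $2^{-N\epsilon}$, and hence vanishing probability by Lemma~\ref{expo}. So $D(\bar\mu W_\tau\|(PW_\tau)^N)=o(N)$.

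Let $\pi_i$ be the conditional PD of $X_i$ given $Y_{\sim i}$, and put $\phi(\pi)\df D(\pi\|P)-D(\pi W\|PW)$. This is the mean divergence between the posteriors of the input under the priors $\pi$ and $P$. Use the chain rule, conditioning on ${\bf Y}$, and the superadditivity of divergence from a product PD. We obtain
\begin{equation}\label{phi}
\tau\sum_i\Ex\,\phi(\pi_i)\le D(\bar\mu W_\tau\|(PW_\tau)^N)=o(N).
\end{equation}

Let $\chi$ map each letter to its connected component in the bipartite graph $\{(x,y):W(y|x)>0\}$. Under $P$ we have $H(\chi)<R$, since otherwise $U=\chi$ would give $\Phi_{P,W}(R)=0$. If $\phi(\pi)=0$, then $\pi(x)/P(x)=\pi W(y)/PW(y)$ on every edge, so $\pi W/PW$ depends only on $\chi(y)$. Let $\psi(\pi)$ be the mean conditional variance of $\sqrt{\pi W/PW}$ given $\chi$, under $PW$. It is continuous and vanishes where $\phi$ does. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ with $\psi\le\epsilon+C_\epsilon\phi$. Hence (\ref{phi}) gives $\sum_i\Ex\,\psi(\pi_i)=o(N)$.

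In $L_2(Q)$ let $\Ex_i$ average over $y_i$ within its component. These are commuting orthogonal projections. Decompose $f\df\sqrt{\mu W/Q}$ into the orthogonal parts
\[
f_J\df\prod_{i\in J}(1-\Ex_i)\prod_{i\notin J}\Ex_i\,f,\qquad J\subset[N].
\]
Since $\bar\mu W({\bf y})=\bar\mu W(y_{\sim i})\,\pi_iW(y_i)$,
\[
\sum_J|J|\,\|f_J\|^2=\sum_i\|f-\Ex_if\|^2\le\sum_i\Ex\,\psi(\pi_i)=o(N).
\]
So $\|f-\sum_{|J|\le d}f_J\|\to0$ for some $d=o(N)$.

Each $f_J$ depends only on $y_J$ and the vector $\chi({\bf y})$ of components, and is bounded by $2^{O(N)}$. It vanishes unless $\chi({\bf y})=\chi({\bf x})$ for some ${\bf x}$ in the support of $\mu$. By (i) there are at most $2^{NH(\chi)+o(N)}$ such vectors. Round the table entries of the $f_J$, $|J|\le d$, to $O(N)$ bits. This gives a function $\hat f$ with $\|f-\hat f\|\to0$ and a description of $2^{NH(\chi)+o(N)}$ bits. For large $N$, condition (iii) therefore applies to $\cC\df\{\hat f^2>1\}$. As $f^2-\hat f^2\to0$ in $L_1(Q)$,
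\[
\mu W(\cA)-Q(\cA)\le\sum_{{\bf y}\in\cC}Q({\bf y})(\hat f^2({\bf y})-1)+o(1)=\mu W(\cC)-Q(\cC)+o(1)\le o(1),
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{info}
Let $T$ be any random variable jointly distributed with $M$ independent items of PD $P^N$, and let $\cA_T\subset\cY^N$ be determined by $T$. Let ${\bf X}$ be an item chosen uniformly and independently, and ${\bf Y}$ its output under $W^N$. Put $\bar\beta\df\Ex\,(PW)^N(\cA_T)$. If $\liminf-N^{-1}\log\bar\beta\ge E\ge0$ and $0\le c<E+\Phi_{P,W}(R+E)$, then
\[
I(T;{\bf X})\ge Nc\,\big(\Pr\{{\bf Y}\in\cA_T\}-\bar\beta\big)-o(N).
\]
\end{lemma}

\begin{IEEEproof}
Let $\hat\mu$ be the empirical PD of the items. The conditional PD of ${\bf X}$ given $T$ is $\mu_T=\Ex[\hat\mu|T]$. For a fixed channel $V$, let $\Delta(\mu)$ be the largest positive part of $\mu V(\cC)-(PV)^N(\cC)$ over sets with $K(\cC)\le M/N^5$. Hoeffding's inequality gives
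\[
\Pr\{\Delta(\hat\mu)>N^{-2}\}\le2^{M/N^5+1}e^{-2M/N^4}.
\]
Since $\Delta$ is convex, $\Ex\Delta(\mu_T)\le\Ex\Delta(\hat\mu)\le2N^{-2}$ for large $N$. So $\mu_T$ satisfies (iii) with probability at least $1-2/N$.

Let $\mu_T^-$ be the restriction of $\mu_T$ to the vectors allowed by (i) on which $\mu_T\le2^{Nc}P^N$. For each fixed $V$ it is $(c,V)$-admissible with probability tending to one. If $E=0$, Lemma~\ref{tv} gives
\[
\Ex\,\mu_T^-W(\cA_T)\le\bar\beta+o(1).
\]
If $E>0$, choose $\epsilon\in(0,E)$ with $c<\epsilon+\Phi_{P,W}(R+\epsilon)$. Then $(PW)^N(\cA_T)\le2^{-N\epsilon}$ with probability tending to one, and Lemma~\ref{expo} gives the same bound. As ${\bf X}\sim P^N$ is allowed by (i) with probability tending to one,
\[
\Pr\{{\bf Y}\in\cA_T\}\le\Pr\Big\{\log\frac{\mu_T({\bf X})}{P^N({\bf X})}>Nc\Big\}+\bar\beta+o(1).
\]
The logarithm here has mean $I(T;{\bf X})$, and its negative part has mean less than $1$. The claim follows.
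\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{main}]
Let $m$ be uniform on $[M]$, ${\bf X}\df{\bf X}_m$ and $\ell\df\ell(m)$. The items and the key are independent, so $\sum_{i}I(T;{\bf X}_i)\le b$. Hence
\begin{equation}\label{chain}
b/M\ge I(T,m;{\bf X})\ge I(T,\ell;{\bf X})=I(T;{\bf X})+I(\ell;{\bf X}|T).
\end{equation}
The class $\ell$ is uniform and independent of $T$. Data processing and Fano's inequality give $I(\ell;{\bf X}|T)\ge(1-\alpha)\log L-1$. Apply Lemma~\ref{info} to $\cA_T\df\{{\bf y}:\varphi(T,{\bf y})\ne0\}$, for which $\bar\beta\le\beta$. For every $0\le c'<E+\Phi_{P,W}(R+E)$, and trivially for $c'=0$, we obtain
\begin{equation}\label{final}
\frac b{MN}\ge(1-\alpha-\beta)\,c'+(1-\alpha)\Lambda-o(1).
\end{equation}
Now let $\alpha,\beta\to0$ and take the supremum over $c'$ and $s$. If $R+E>I^*$, that supremum is infinite.
\end{IEEEproof}

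The converse uses only constant state vectors and unrelated queries with PD $(G_sW)^N$. So (\ref{region}) is unchanged if the state vector is known and only noisy copies of fresh items have to be rejected. We have not treated the boundary $R+E=I^*$, a prescribed exponent for $\alpha$, or state vectors that differ between items.

\section{Geometric Interpretations}

In Theorem~\ref{cont}, draw the tangent to the concave curve $h$ at $\lambda=1$. Its height at $1$ is the exponent of the size of the typical set. Its height $h(1)-a$ at $0$ is the exponent of the description that the proof constructs. For a memoryless source the curve is a line through the origin, and the second exponent is zero.

In Theorem~\ref{main}, the optimal acceptance region is a union of at most $M$ likelihood-ratio balls, each of measure at most about $2^{-N(R+E)}$. In the worst state, a center costs $N[R+E+\Phi(R+E)]$ bits. Forgetting the order of the centers within each class saves $N(R-\Lambda)$ bits per item. The converse says that regions of no other shape are cheaper to first order.

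\section{Results for DMS}

Let $|\cS|=1$, let $P$ be the source PD, and write $\Phi\df\Phi_{P,W}$. We now allow a constant error probability, and compare rejection with discrimination alone.

\begin{theorem}\label{dms}
Let $R>0$, and replace $\alpha\to0$ in Definition 1 by $\limsup\alpha\le\alpha_0$.
\begin{enumerate}
\item[a)] If $0\le\alpha_0<1$ and $R+E<I(P,W)$, the least storage rate at reliability $E$ is $(1-\alpha_0)[\Lambda+E+\Phi(R+E)]$.
\item[b)] If $L\ge2$ is fixed, $0\le\alpha_0<1-1/L$, $R<I(P,W)$, and nothing is required of $\beta$, the least storage rate is $(1-1/L-\alpha_0)\,\Phi(R)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The direct part of Theorem~\ref{main} does not need equal classes. For a), apply it to a fraction $1-\alpha_0$ of the items. The converse is (\ref{final}).

For b), apply it with $E=0$ to a fraction $1-1/L-\alpha_0$ of the items, all outside class $1$, and answer $1$ instead of rejecting. A query from class $1$ is independent of the key and the stored items, so it is answered correctly with probability tending to one.

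For the converse of b), apply Lemma~\ref{info} with $E=0$ to the $M/L$ items of each class $l$ and to the set $\{{\bf y}:\varphi(T,{\bf y})=l\}$. The $L$ values of $\bar\beta$ add up to at most $1$. Averaging over $l$ and using (\ref{chain}), for every $0\le c'<\Phi(R)$ we get
\[
b/M\ge I(T,\ell;{\bf X})=I(T;{\bf X}|\ell)\ge Nc'(1-\alpha-1/L)-o(N).
\]
Taking the supremum over $c'$ completes the proof.
\end{IEEEproof}

For a noiseless channel $\Phi=0$ below capacity. With $L=1$, Theorem~\ref{main} then gives $NE+o(N)$ bits per item, in agreement with \cite{CFGMW}. For $\Lambda=R$ and $E=0$ it gives the rate found in \cite{T09} for separate compression. For uniform bits and a binary symmetric channel with crossover probability $p<1/2$, Mrs.\ Gerber's lemma \cite{MGL} evaluates (\ref{Phi}). The least storage rate for $L=1$ and $R+E<1-h_2(p)$ is then
\[
1-h_2(d)-R,\qquad\text{where } d\in(0,1/2) \text{ solves } 1-h_2(p+d-2pd)=R+E
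\]
and $h_2$ is the binary entropy function.

\begin{remark}
The comparison of discrimination with rejection in \cite{GHVK} has an exact counterpart for memory. Take a DMS, $0<R<I(P,W)$, $E=0$ and vanishing errors. Discrimination among a fixed number $L$ of equal classes costs $(1-1/L)\Phi(R)$. Rejection costs $\Phi(R)$, with or without that discrimination. Naming the item as well costs $\Phi(R)+R$. So whenever $\Phi(R)>0$, telling two equal classes apart takes exactly half the memory of rejection.
\end{remark}

\end{document}
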